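\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The Power Gain of Network Coding in\\ Kalman Filtering With Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note bounds the transmit power that network coding can save over forwarding, in Kalman filtering with memoryless two-hop relays, known channel gains and a sum power constraint. Suppose that multiplying the power of a link by $s$ is at least as reliable as $s$ independent transmissions. Then, for every plant and network, any linear scheme in which each relay combines at most two measurements can be replaced by a forwarding scheme with at most 8 times the power and no larger expected error covariance. The factor drops to 2 if the sensor-to-relay links are error free, and to 3/2 for XOR coding with two sensors. If loss probabilities decay exponentially in the signal-to-noise ratio, the last two constants are best possible. In that case XORs of three measurements can, on suitable networks and at high power, save a factor linear in the number of sensors. For uncoded BPSK the upper bounds hold asymptotically in the power.
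\end{abstract}

\section{Introduction}
The effect of packet loss on the Kalman filter has been studied intensively since \cite{Sinopoli} identified a critical arrival probability for stability. Later work covers exact thresholds for general plants \cite{ParkSahai,Marelli}, networks with correlated fading \cite{QAJ}, and the scheduling of several processes over fading channels \cite{Liu}.

Network coding offers one way of reducing these losses. A relay that sends the XOR of two measurements was studied in \cite{QOA}. Leong and Quevedo \cite{LQ} let each of several relays either forward one measurement or XOR several, and optimized this choice together with the transmit powers. In their two-sensor simulations a relay saves at least 30--40\% of the power. Relay scheduling and power allocation for a given network code are optimized in \cite{Qi}. Worst case bounds on the benefit of coding are known for other problems. Coding at most doubles multicast throughput in undirected networks \cite{LiLiLau}. In geometric wireless models its energy benefit is bounded for a single multicast session \cite{KHR}, and can be at least 3 for multiple unicast \cite{Goseling}. These bounds concern the complete delivery of data streams, whereas a Kalman filter depends on the joint distribution of the measurements recovered in a single time step. We know of no corresponding bound for this setting.

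In this note we ask, in the model of \cite{LQ}, by what factor the total power must be raised for forwarding alone to match the best coded scheme. The answer changes abruptly with the number of measurements that a relay may combine. With two, the factor is bounded independently of the plant, the channel gains and the size of the network. With three, a size which \cite{LQ} regards as practical, it can grow linearly in the number $M$ of sensors. Table \ref{results_table} lists the results. The upper bounds hold for every channel realization, and carry over to the whole trajectory of the error covariance. The lower bounds use particular channel gains and high power.

\begin{table}[h]
\caption{Worst case power gain of XOR coding over forwarding. Upper bounds need Assumption \ref{A1}, lower bounds Assumption \ref{A2}.}
\centering
\begin{tabular}{|c|c|c|c|} \hline
Measurements & Sensors & Sensor-to-relay & Power gain \\
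per XOR & & links & \\ \hline
at most 2 & 2 & lossy & exactly $3/2$ \\ \hline
at most 2 & any number & error free & exactly $2$ \\ \hline
at most 2 & any number & lossy & in $[9/4,\,8]$ \\ \hline
at most $d$, $d\geq3$ & $M$ & error free & $\Theta(M)$ \\ \hline
at most $d$, $d\geq3$ & $M$ & lossy & $\Omega(M)$ \\ \hline
\end{tabular}
\label{results_table}
\end{table}

\section{System model}
\label{model_sec}
We use the model of \cite{LQ}. The process and its measurements are
$$x_{k+1}=Ax_k+w_k,\qquad y_{i,k}=C_ix_k+\nu_{i,k},$$
for sensors $i\in\I\triangleq\{1,\dots,M\}$. The noises are independent, white and Gaussian, and $w_k$ has covariance $Q>0$. Each scalar measurement is quantized to $b$ bits, which we regard as an element of the field $\mathbb{F}$ with $2^b$ elements. Quantization is modelled as additive noise, and $\breve R_{i,k}>0$ denotes the total noise variance of measurement $i$. The time index is omitted where possible.

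There are $L$ relays, and relay $l$ can hear a nonempty set $\I_l\subseteq\I$. In each time step there are $M+L$ \emph{packets}, one for each sensor and relay. Packet $e$ is a linear combination of the current quantized measurements, with coefficient vector $a_e\in\mathbb{F}^M\setminus\{0\}$ whose support is denoted by $\phi_e$. For the \emph{direct} packet of sensor $i$, $a_e$ is the $i$-th unit vector. For the packet of relay $l$ we require $\phi_e\subseteq\I_l$.

A \emph{scheme} specifies these vectors, the sensor powers $u_i\geq0$ and the relay powers $\tilde u_l\geq0$. Its \emph{power} is $\sum_iu_i+\sum_l\tilde u_l$, and its \emph{degree} is $\max_e|\phi_e|$. It is an \emph{XOR scheme} if all coefficients are 0 or 1, which is the class considered in \cite{LQ}. A \emph{forwarding scheme} is an XOR scheme of degree one.

Let $g_i$, $\tilde g_l$ and $h_i^l$ be the gains from sensor $i$ to the gateway, from relay $l$ to the gateway, and from sensor $i\in\I_l$ to relay $l$. They are positive, vary with $k$ independently of the schemes used, and are known when the scheme is chosen. Given the gains and powers, links succeed independently of each other and of the past. A link succeeds with probability $p(\xi)$, where the signal-to-noise ratio (SNR) $\xi$ is its gain times the power of its transmitter. A relay must receive every measurement that it combines. The arrival probability of packet $e$ is therefore
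\begin{equation}
\label{pe_eqn}
p_e=p(g_iu_i)\quad\textrm{or}\quad p_e=p(\tilde g_l\tilde u_l)\prod_{i\in\phi_e}p(h_i^lu_i),
\end{equation}
for sensor $i$ and relay $l$ respectively, and packets arrive independently. In the \emph{error free case}, also used in \cite[Secs. VI and VIII]{LQ}, the sensor-to-relay links succeed whatever the sensor powers, and the product over $i$ in (\ref{pe_eqn}) is omitted.

The function $p$ is continuous and nondecreasing, with $0<p(\xi)<1$ for $\xi>0$. Put $\psi(\xi)\triangleq-\ln(1-p(\xi))$. Each result will state which of the following assumptions it uses.

\begin{assumption}
\label{A1}
$1-p(s\xi)\leq(1-p(\xi))^s$ for all $\xi\geq0$ and $s\geq1$.
\end{assumption}
\begin{assumption}
\label{A2}
$\psi(\xi)/\xi\rightarrow\mu\in(0,\infty)$ as $\xi\rightarrow\infty$.
\end{assumption}

Assumption \ref{A1} is the increasing failure rate average property of \cite{BEM}. Both assumptions hold for $p(\xi)=1-e^{-\mu\xi}$ and for $p(\xi)=(1-e^{-\mu\xi})^b$. The BPSK function used in \cite{LQ} is $p(\xi)=\Phi(\sqrt\xi)^b$, where $\Phi$ is the standard normal distribution function. It satisfies Assumption \ref{A2} with $\mu=1/2$, but not Assumption \ref{A1}, since $p(0)>0$. It is covered by Remark \ref{BPSK_remark}.

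\section{Kalman filter and power gain}
\label{KF_sec}
The \emph{recovered set} $S\subseteq\I$ consists of those $i$ for which the $i$-th unit vector lies in the span of the vectors $a_e$ that arrive. As in \cite{LQ}, the filter uses exactly these measurements, so its prediction error covariance $P_k>0$ obeys
\begin{equation}
\label{Riccati}
P_{k+1}=A\Big(P_k^{-1}+\sum_{i\in S}C_i^T\breve R_{i,k}^{-1}C_i\Big)^{-1}A^T+Q.
\end{equation}
For given $P_k$ and channel gains, let $J_d(u)$ be the minimum of $\textrm{Tr}\,\mathbb{E}[P_{k+1}]$ over XOR schemes of degree at most $d$ and power at most $u$. Thus $J_M(u)$ is the optimal value of the joint relay configuration and power control problem of \cite[Sec. VII]{LQ}, and $J_1(u)$ is its value without coding.

\begin{definition}
The power gain $\Gamma_d(M)$ is the infimum of all $\gamma$ such that $J_1(\gamma u)\leq J_d(u)$ for every plant and network with $M$ sensors, all channel gains, all $P_k>0$ and all $u>0$. In the error free case it is denoted by $\Gamma_d^\circ(M)$.
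\end{definition}

Our upper bounds use a comparison that does not involve the plant. A family $\mathcal{U}$ of subsets of $\I$ is \emph{increasing} if it contains all supersets of its members. A random set $S'$ \emph{dominates} $S$ if $\mathbb{P}(S'\in\mathcal{U})\geq\mathbb{P}(S\in\mathcal{U})$ for all increasing $\mathcal{U}$. By Strassen's theorem \cite{Strassen}, this holds if and only if the two sets can be coupled so that $S'\supseteq S$. One scheme dominates another if its recovered set does.

The right hand side of (\ref{Riccati}) is nondecreasing in $P_k$ and nonincreasing in $S$, in the positive semi-definite order. Hence a dominating scheme has no larger $\mathbb{E}[P_{k+1}]$. The comparison also extends over time.

\begin{lemma}
\label{time_lemma}
Let a policy choose its scheme at each time from the channel gains so far and the past recovered sets. Suppose that each scheme it chooses is dominated by a forwarding scheme with at most $\gamma$ times the power. Then there is a randomized forwarding policy, with covariances $P_k'$ and $P_0'=P_0$, that can be coupled with it so that, almost surely and for all $k$, it uses at most $\gamma$ times the power and $P_k'\leq P_k$.
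\end{lemma}
\begin{proof}
The gateway simulates the given policy. At time $k$ it finds the scheme that the simulated policy would choose, and uses a dominating forwarding scheme instead. On observing the recovered set $S_k'$, it draws $S_k\subseteq S_k'$ from the conditional law of the coupling and passes $S_k$ to the simulation.\footnote{The scheme and the coupling are chosen from nonempty compact sets defined by inequalities that are continuous in the data, so they can be chosen measurably.} The simulation has the law of the given policy, and $P_k'\leq P_k$ follows from (\ref{Riccati}) by induction.
\end{proof}

Stability, moment bounds and long run average costs therefore transfer to forwarding, whatever the fading distribution.

\section{Replacing coding by forwarding}
\label{replacement_sec}
In proving upper bounds we may assume that all powers are positive. Indeed, adding $\epsilon$ to every power gives a dominating scheme. As $\epsilon\rightarrow0$, a subsequence of the resulting forwarding schemes converges, and domination is preserved because $p$ is continuous.

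Define the \emph{weight} of packet $e$ as $z_e\triangleq-\ln(1-p_e)\in(0,\infty)$, and let $z(B)\triangleq\sum_{e\in B}z_e$. All packets in a set $B$ are lost with probability $\exp(-z(B))$. For $v\in\mathbb{F}^M$ put
$$\partial v\triangleq\{e:a_e^Tv\neq0\}.$$
We call $v_1,\dots,v_M\in\mathbb{F}^M$ \emph{triangular} if the sensors can be ordered so that each $j$ is the last element of the support of $v_j$.

The next lemma is modelled on the Lomonosov--Polesskii bound \cite{LP} for the probability that a random graph is connected, but applies to linear codes and to all increasing events. Its proof uses the splitting argument of van den Berg and Kesten \cite{BK}.

\begin{lemma}
\label{product_lemma}
Let $v_1,\dots,v_M$ be triangular, and let $S'$ contain each $j$ independently with probability $1-\exp(-z(\partial v_j))$. Then $S'$ dominates the recovered set $S$.
\end{lemma}
\begin{proof}
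Fix an outcome, and consider the matrix $(a_e^Tv_j)$ whose rows are indexed by the arrived packets and whose columns are indexed by $j\in S$. For each $i\in S$, its row space contains $(v_j(i))_{j\in S}$. These rows form a triangular matrix with nonzero diagonal, so the rank is $|S|$. A nonzero term in the expansion of a nonzero minor of order $|S|$ gives \emph{distinct} arrived packets $e_j\in\partial v_j$, $j\in S$.

Let $\mathcal{U}$ be increasing. For a binary array $(X_{e,j})$, let $\mathcal{G}$ be the event that there are $T\in\mathcal{U}$ and distinct packets $e_j\in\partial v_j$ with $X_{e_j,j}=1$ for all $j\in T$. First let all entries of row $e$ equal the arrival indicator of $e$. By the above, $\mathbb{P}(S\in\mathcal{U})\leq\mathbb{P}(\mathcal{G})$.

Now replace the rows, one at a time, by rows of independent Bernoulli($p_e$) entries. When replacing row $e$, condition on the other rows. Since the $e_j$ are distinct, either $\mathcal{G}$ holds regardless of row $e$, or there is a set $H$ such that $\mathcal{G}$ holds exactly when $X_{e,j}=1$ for some $j\in H$. If $H$ is nonempty, the conditional probability changes from $p_e$ to $1-(1-p_e)^{|H|}\geq p_e$. In the other cases it is unchanged. Thus $\mathbb{P}(\mathcal{G})$ never decreases.

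At the end, the set $\{j:X_{e,j}=1\textrm{ for some }e\in\partial v_j\}$ has the law of $S'$, and it belongs to $\mathcal{U}$ whenever $\mathcal{G}$ holds.
\end{proof}

\begin{lemma}
\label{conversion_lemma}
Suppose Assumption \ref{A1} holds. Given a scheme, let $v_1,\dots,v_M$ be triangular, let $B_1,\dots,B_M$ be disjoint sets of packets with $j\in\phi_e$ for all $e\in B_j$, and let $s_j\geq1$ satisfy
\begin{equation}
\label{requirement}
s_j\,z(B_j)\geq z(\partial v_j),\qquad j\in\I.
\end{equation}
Let each relay whose packet is in $B_j$ forward measurement $j$. Multiply its power, and that of sensor $j$, by $s_j$, and give the remaining relays zero power. This forwarding scheme dominates the given scheme. In the error free case, this remains true if each sensor $j$ whose direct packet is not in $B_j$ is given zero power.
\end{lemma}
\begin{proof}
We claim that each $e\in B_j$ is now lost with probability at most $\exp(-sz_e)$, where $s=s_j$. For a direct packet this is Assumption \ref{A1}. For a relay packet, let $\alpha$ and $\beta$ be the original loss probabilities from sensor $j$ to the relay and from the relay to the gateway ($\alpha=0$ in the error free case). The new loss probability is at most
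$$\alpha^s+\beta^s-(\alpha\beta)^s\leq(\alpha+\beta-\alpha\beta)^s\leq\exp(-sz_e).$$
The first inequality, a case of the closure theorem of \cite{BEM}, follows from convexity of $t^s$: the pair $(\alpha\beta,\alpha+\beta-\alpha\beta)$ has the same sum as $(\alpha,\beta)$ and encloses it. The second follows from (\ref{pe_eqn}).

Hence some packet of $B_j$ arrives with probability at least $1-\exp(-z(\partial v_j))$, independently for different $j$. Now apply Lemma \ref{product_lemma}.
\end{proof}

Lemma \ref{conversion_lemma} reduces our problem to sharing out the packets among the sensors so that the multipliers $s_j$ cost little power.

\section{Upper bounds on the power gain}
\label{upper_sec}
In a scheme of degree at most two, regard each packet with $|\phi_e|=2$ as an edge between two sensors. Let $\F$ be a forest of such edges on the vertex set $\I$, and let $K\subseteq\I$ be nonempty and connected in $\F$. Write $\F[K]$ for the forest edges with both ends in $K$. Starting from the value 1 at one sensor, and solving $a_e^Tv=0$ along the edges of $\F[K]$, we obtain a vector $v$ with support exactly $K$ and
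\begin{equation}
\label{delta_defn}
z(\partial v)\leq\delta(K)\triangleq\sum_{e\notin\F[K]}|\phi_e\cap K|\,z_e.
\end{equation}
To apply Lemma \ref{conversion_lemma} it is therefore enough to find connected sets $K_j$ with $s_jz(B_j)\geq\delta(K_j)$, and an order in which each $j$ is the last element of $K_j$.

\subsection{Error free sensor-to-relay links}
Define the \emph{price} $c_e$ of packet $e$ as the power of its transmitter divided by $z_e$. The scheme then has power $u=\sum_ec_ez_e$. The following proof uses a greedy forest, with a counting argument familiar from network design \cite{GW}.

\begin{theorem}
\label{two_thm}
Suppose Assumption \ref{A1} holds. In the error free case, every scheme of degree at most two and power $u$ is dominated by a forwarding scheme of power at most $2u$. Hence $\Gamma_2^\circ(M)\leq2$.
\end{theorem}
\begin{proof}
Start with the empty forest, and call all of its components \emph{open}. Scan the packets in order of nondecreasing price. Discard a packet if its support meets no open component. Otherwise, proceed as follows.
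\\a) If it joins two components, add it to the forest. The merged component is open if both were open, and closed otherwise.
\\b) If its support lies in one component, call it the \emph{anchor} of that component, and declare the component closed.

At every stage, a closed component has exactly one anchor, and every scanned packet that meets an open component is a forest edge within it. Since each sensor has a direct packet, all components are closed at the end. Root each final tree at a sensor in the support of its anchor. Let $e_j$ be the anchor if $j$ is a root, and the edge from $j$ to its parent otherwise. Put $B_j=\{e_j\}$.

For $0<t\leq c_{e_j}$, let $K_j(t)$ be the component of $j$ once the packets of price less than $t$ have been scanned. At that stage $e_j$ has not been scanned. Hence $K_j(t)$ consists of $j$ and some of its descendants, it is open, and $\delta(K_j(t))\geq z_{e_j}$. For fixed $t$ these components are distinct, because $j$ is the top vertex of $K_j(t)$. Only packets of price at least $t$ contribute to $\delta(K_j(t))$, so
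\begin{equation}
\label{level_bound}
\sum_{j:\,c_{e_j}\geq t}\delta(K_j(t))\leq2\sum_{e:\,c_e\geq t}z_e.
\end{equation}

Let $K_j$ minimize $\delta$ among the sets $K_j(t)$, $0<t\leq c_{e_j}$, and put $s_j=\delta(K_j)/z_{e_j}\geq1$. Order the sensors with descendants before ancestors. Lemma \ref{conversion_lemma} gives a dominating forwarding scheme, whose power by (\ref{level_bound}) is
$$\sum_jc_{e_j}\delta(K_j)\leq\int_0^\infty\!\!\sum_{j:\,c_{e_j}\geq t}\!\delta(K_j(t))\,dt\leq2\sum_ec_ez_e=2u.$$
\end{proof}

\begin{theorem}
\label{M_thm}
Suppose Assumption \ref{A1} holds. In the error free case, every scheme of power $u$ is dominated by a forwarding scheme of power at most $Mu$. Hence $\Gamma_d^\circ(M)\leq M$ for all $d$.
\end{theorem}
\begin{proof}
Scan the packets in order of nondecreasing price, and keep those whose vectors are linearly independent of the ones already kept. This gives $e_1,\dots,e_M$, whose vectors are the rows of a nonsingular matrix. Expansion along the last row gives a nonzero entry with a nonzero cofactor. Give its column the number $M$, and repeat on that minor. In the resulting numbering of the sensors, $j\in\phi_{e_j}$ for all $j$, and all leading principal minors are nonzero.

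Let $v_j$ be supported in $\{1,\dots,j\}$, with $a_{e_i}^Tv_j=0$ for $i<j$ and $a_{e_j}^Tv_j=1$. Then $v_j(j)\neq0$, as otherwise the minor of order $j-1$ would force $v_j=0$. So the $v_j$ are triangular. Put $B_j=\{e_j\}$ and $s_j=z(\partial v_j)/z_{e_j}\geq1$. The vector of any packet cheaper than $e_j$ is spanned by $a_{e_1},\dots,a_{e_{j-1}}$, so that packet is not in $\partial v_j$. The power that Lemma \ref{conversion_lemma} spends on measurement $j$ is therefore $c_{e_j}z(\partial v_j)\leq u$.
\end{proof}

\subsection{Lossy sensor-to-relay links}
When the first hop is lossy, one transmission of a sensor may be heard weakly by many relays. Relying on a single relay, as above, can then require far more sensor power. Each sensor must instead be given enough of its relays, although its neighbours compete for them.

\begin{theorem}
\label{eight_thm}
Suppose Assumption \ref{A1} holds. Every scheme of degree at most two and power $u$ is dominated by a forwarding scheme of power at most $8u$. Hence $\Gamma_2(M)\leq8$.
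\end{theorem}
\begin{proof}
We choose $K_j$, $B_j$ and $s_j$ at random, so that Lemma \ref{conversion_lemma} applies for every outcome and each power is multiplied by at most 8 in expectation. Some outcome then has power at most $8u$.

\emph{1) The forest.} For a rooted forest $\F$, let $D_j$ consist of $j$ and its descendants. If $j$ is not a root, let $\omega_j$ be the weight of its parent edge. Put $\rho(K)\triangleq\sum_{e\notin\F}|\phi_e\cap K|z_e$. Among the rooted forests satisfying
\begin{equation}
\label{forest_a}
\rho(D_j)\leq\omega_j\quad\textrm{for every non-root }j,
\end{equation}
which include the empty one, choose one with the most edges. We claim that for every tree $T$ of this forest,
\begin{equation}
\label{forest_b}
z_e<\rho(T)/2\quad\textrm{if $e$ joins $T$ to another tree.}
\end{equation}
Suppose not. Add $e$, and re-root $T$ at its end of $e$, so that $T$ hangs from the other tree. Let $\rho'$ refer to the new forest. Then $\rho'(T)=\rho(T)-z_e\leq z_e$, which is (\ref{forest_a}) for the new edge. The set $D$ below an old edge changes only if it contains an end of $e$. If $D$ lies in the other tree, it becomes $D\cup T$, and
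$$\rho'(D\cup T)=\rho(D)-z_e+\rho'(T)\leq\rho(D).$$
If $D\subset T$, it becomes $T\setminus D$, and $\rho'(T\setminus D)\leq\rho'(T)\leq z_e\leq\rho(D)$. So the larger forest satisfies (\ref{forest_a}), a contradiction.

Note that $\delta(T)=\rho(T)$ for each tree, and $\delta(D_j)=\rho(D_j)+\omega_j\leq2\omega_j$ for each non-root $j$.

\emph{2) Sharing the other packets among the trees.} We give each packet $e\notin\F$ a \emph{head} in $\phi_e$. If $\phi_e$ lies in one tree, the head is arbitrary. The packets between different trees are given a balanced orientation (cf. \cite{CCK}), as follows. At each tree, sort the incident ones by nonincreasing weight, and pair the first with the second, the third with the fourth, and so on. The pairs link these packets into open or closed trails. Orient each trail consistently, so that in each pair one packet enters the tree and the other leaves it. By telescoping, the weights entering and leaving a tree differ by at most the largest single weight among these packets. Finally, with probability $1/2$, reverse all of them.

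Let $F$ be the total weight of the packets with heads in a tree $T$. By (\ref{forest_b}), $F\geq\delta(T)/2-\delta(T)/4=\delta(T)/4$. The two possible values of $F$ sum to at least $\delta(T)$, so one of them is at least $\delta(T)/2$. Hence $\theta\triangleq\max(2,\delta(T)/F)$ satisfies
\begin{equation}
\label{theta_bound}
2\leq\theta\leq4,\qquad\mathbb{E}[\theta]\leq3.
\end{equation}
In steps 3) and 4) we fix the heads and treat each tree $T$ separately.

\emph{3) Selecting packets within a tree.} For each packet with head $j\in T$, attach to $j$ a new leaf whose parent edge is that packet. A \emph{node} is a sensor of $T$ or a new leaf, and $\omega_i$ still denotes the weight of the parent edge of node $i$. Let $m_i$ be the sum of $\omega$ over the new leaves at or below $i$. Every sensor is the head of its direct packet, so $m_i>0$. At the root $m_i=F$, and elsewhere $m_i\leq\omega_i$ by (\ref{forest_a}).

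Put $r_i=F$ at the root, and $r_i=\min(r_j,\omega_i)$ for a child $i$ of $j$. By induction $m_i\leq r_i$, so $\pi_i\triangleq m_i/r_i\in(0,1]$. Call a child $i$ of $j$ \emph{heavy} if $r_i=r_j$.

We now select \emph{active} nodes from the root downwards, by systematic sampling \cite{Madow}. The root is active, and children of inactive sensors are inactive. For a sensor $j$, list its children in order of nonincreasing $r_i$, and give them consecutive half-open intervals of lengths $\pi_i$, starting at 0. If $j$ is active, draw $\tau_j$ independently and uniformly from $[0,\pi_j)$. The active children are those whose intervals contain one of $\tau_j,\tau_j+1,\tau_j+2,\dots$

Given that $j$ is active, its child $i$ is active with probability at most $\pi_i/\pi_j$. As $\pi=1$ at the root, induction gives
\begin{equation}
\label{active_bound}
\mathbb{P}(i\textrm{ is active})\leq\pi_i.
\end{equation}
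The heavy children of $j$ occupy an initial interval of length at most $m_j/r_j\leq1$. Hence at most one of them is active.

Fix $j$. Let $\varphi(t)$ equal $r_i$ on the interval of child $i$, and zero beyond these intervals. It is nonincreasing and at most $r_j$, and $\int_0^\infty\varphi=m_j=\pi_jr_j$. In particular $\varphi>0$ on $[0,\pi_j)$. For $t\in[0,\pi_j)$,
\begin{equation}
\label{W_bound}
W(t)\triangleq\sum_{q=0}^\infty\varphi(t+q)\geq\int_{\pi_j}^\infty\varphi=\int_0^{\pi_j}(r_j-\varphi).
\end{equation}
Put $Y_j=(r_j-\varphi(\tau_j))/W(\tau_j)$ if $j$ is active, and $Y_j=0$ otherwise. By (\ref{active_bound}) and (\ref{W_bound}),
\begin{equation}
\label{Y_bound}
\mathbb{E}[Y_j\,|\,\textrm{heads}]\leq\int_0^{\pi_j}\frac{r_j-\varphi(t)}{W(t)}\,dt\leq1.
\end{equation}
For active $j$, let $E_j$ be the set of parent edges of its active children. Each interval contains at most one sampling point, and $\omega_i\geq r_i$, so $z(E_j)\geq W(\tau_j)\geq\varphi(\tau_j)$. Therefore
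\begin{equation}
\label{r_bound}
r_j=\varphi(\tau_j)+Y_jW(\tau_j)\leq(1+Y_j)\,z(E_j).
\end{equation}

\emph{4) The forwarding scheme.} Link each active sensor to its active heavy child, if it has one and that child is a sensor. This divides the sensors of $T$ into downward chains, where each inactive sensor is a chain by itself. Let $j$ be active, and let $o$ be the top of its chain, so that $r_o=r_j$. Either $o$ is the root, and $r_o=F$, or $o$ is not heavy, and $r_o=\omega_o$. In both cases
\begin{equation}
\label{top_bound}
\delta(D_o)\leq\theta r_j.
\end{equation}
We define $K_j$, $B_j$ and $s_j$ in three cases.
\\a) If $j$ is inactive, let $K_j=D_j$, let $B_j$ consist of the parent edge of $j$, and let $s_j=2$. Then $\delta(K_j)\leq2\omega_j=s_jz(B_j)$.
\\b) If $j$ is active and is followed by $i$ in its chain, let $K_j=D_o\setminus D_i$, let $B_j$ consist of the parent edge of $i$, and let $s_j=\theta+1$. Since $\omega_i\geq r_j$, (\ref{top_bound}) gives $\delta(K_j)\leq\delta(D_o)+\omega_i\leq s_jz(B_j)$.
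\\c) If $j$ is active and is last in its chain, let $K_j=D_o$, $B_j=E_j$ and $s_j=\theta(1+Y_j)$. Then (\ref{r_bound}) and (\ref{top_bound}) give $\delta(K_j)\leq s_jz(B_j)$.

The sets $K_j$ are connected. The sets $B_j$ are disjoint, because each packet is the parent edge of exactly one node $i$, and can go only to $i$ if $i$ is inactive and only to the parent of $i$ if $i$ is active. Order the chains by nonincreasing depth of their tops, and order each chain from top to bottom. Every element of $K_j\setminus\{j\}$ lies either above $j$ in its chain, or in a chain with a strictly deeper top. So $j$ is the last element of $K_j$, and Lemma \ref{conversion_lemma} applies.

\emph{5) The power.} In all cases $2\leq s_j\leq1+\theta(1+Y_j)$. By (\ref{theta_bound}) and (\ref{Y_bound}), $\mathbb{E}[s_j]\leq7$, which deals with the sensors. A relay whose packet is the forest edge from a child to its parent $j$ has multiplier $0$, $2$ or $s_j$, hence at most $s_j$. Any other relay is used only by the head $j$ of its packet, and only in case c). Its multiplier is at most $4(1+Y_j)$, whose mean given the heads is at most 8.
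\end{proof}

Theorems \ref{two_thm} and \ref{eight_thm} allow arbitrary coefficients in $\mathbb{F}$. Linear codes more elaborate than the XOR are thus subject to the same limits, as long as each relay combines only two measurements.

\section{A special case}
\label{special_sec}
For XOR coding with two sensors, which is the setting of the simulations in \cite{LQ}, the constant can be lowered further.

\begin{theorem}
\label{special_thm}
Suppose Assumption \ref{A1} holds and $M=2$. For any number of relays, every XOR scheme of power $u$ is dominated by a forwarding scheme of power at most $3u/2$. Hence $\Gamma_2(2)\leq3/2$.
\end{theorem}
\begin{proof}
For $i=1,2$, let $Z_i$ be the total weight of the packets with support $\{i\}$, and let $U_i$ be the total power of their transmitters. Take $v_1=(1,0)^T$ and $v_2=(1,1)^T$. Let $B_1=\partial v_1$ and $s_1=1$, and let $B_2$ consist of the packets with support $\{2\}$. The XOR packets are not in $\partial v_2$, so $z(\partial v_2)=Z_1+Z_2$, and (\ref{requirement}) holds with $s_2=1+Z_1/Z_2$. Lemma \ref{conversion_lemma} then uses extra power $U_2Z_1/Z_2$. With the sensors interchanged, it uses extra power $U_1Z_2/Z_1$. The smaller of the two is at most $\sqrt{U_1U_2}\leq u/2$.
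\end{proof}

With two sensors, then, the XOR operation saves at most one third of the power needed by optimized forwarding. This baseline differs from that of the 30--40\% in \cite{LQ}, which is a network without relays.

\begin{remark}
\label{BPSK_remark}
Suppose that only Assumption \ref{A2} holds, as for BPSK. For every $\epsilon>0$ there is $\xi_0$, depending only on $p$ and $\epsilon$, such that the dominating schemes of Theorems \ref{two_thm}--\ref{eight_thm} and \ref{special_thm} exist with the power bound $\gamma u$ replaced by
$$(1+\epsilon)\,\gamma\,\big(u+(M+L)\xi_0/g_{\min}\big),$$
where $g_{\min}$ is the smallest channel gain. To see this, choose $\xi_0>0$ so that $\psi(\xi)/\xi$ varies by a factor of at most $1+\epsilon$ on $[\xi_0,\infty)$. Then $\psi((1+\epsilon)s\xi)\geq s\psi(\xi)$ for all $\xi\geq\xi_0$ and $s\geq1$. Add $\xi_0/g_{\min}$ to every power, so that all SNRs are at least $\xi_0$. In Lemma \ref{conversion_lemma}, which is the only place where Assumption \ref{A1} is used, multiply the powers by $(1+\epsilon)s_j$ instead of $s_j$.
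\end{remark}

\section{Lower bounds on the power gain}
\label{lower_sec}
Let $\xi_e$ be the smallest SNR among the lossy links used by packet $e$. Define the \emph{exponent} of a scheme as
\begin{equation}
\label{exponent_defn}
\min_{v\neq0}\ \sum_{e\in\partial v}\xi_e.
\end{equation}
For XOR schemes it suffices to take binary $v$, since the rank of a binary matrix is the same over $\mathbb{F}_2$ and $\mathbb{F}$. For forwarding schemes it suffices to take unit vectors.

\begin{lemma}
\label{exponent_lemma}
Suppose Assumption \ref{A2} holds, and fix a network and its gains. Suppose that some scheme $\sigma$ of power $U$ has exponent at least $E>0$, while every forwarding scheme with exponent at least $E$ has power at least $U'$. Take any scalar plant with $A\neq0$ and all $C_i\neq0$, and any $\gamma<U'/U$. Then for all large $t$, the scheme $\sigma$ with its powers multiplied by $t$ has $\mathbb{E}[P_{k+1}]<J_1(\gamma tU)$.
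\end{lemma}
\begin{proof}
Let $J_\infty$ be the value of (\ref{Riccati}) for $S=\I$. Every other $S$ gives a strictly larger value. So for all schemes, $\mathbb{E}[P_{k+1}]-J_\infty$ lies between two fixed positive multiples of $\mathbb{P}(S\neq\I)$.

We have $S\neq\I$ exactly when, for one of the finitely many $v\neq0$, all packets in $\partial v$ are lost. By (\ref{pe_eqn}), $\psi(\xi_e)-\ln(M+1)\leq z_e\leq\psi(\xi_e)$. Also $\psi(\xi)=\mu\xi+o(t)$ uniformly over $\xi=O(t)$. Hence, uniformly over schemes of power $O(t)$, the quantity $-\ln(\mathbb{E}[P_{k+1}]-J_\infty)$ equals $\mu$ times the exponent, plus $o(t)$.

Exponents scale linearly with the powers. The scaled scheme $\sigma$ thus has exponent at least $tE$, while forwarding schemes of power at most $\gamma tU$ have exponent at most $(\gamma U/U')\,tE$.
\end{proof}

If $\sigma$ is an XOR scheme, the corresponding power gain is therefore at least $U'/U$.

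\subsection{Combining two measurements}
\begin{theorem}
\label{pair_lower_thm}
Suppose Assumption \ref{A2} holds. Then $\Gamma_2^\circ(M)\geq2M/(M+1)$ for $M\geq2$, $\Gamma_2(2)\geq3/2$, and $\sup_M\Gamma_2(M)\geq9/4$.
\end{theorem}
\begin{proof}
For the first bound, let all gains be 1, and let relay $l$ hear and XOR sensors $l$ and $l+1$, for $l=1,\dots,M-1$. Give power 1 to the relays and to sensors 1 and $M$, and power 0 to the other sensors. The packets with positive power form a cycle through the sensors and the gateway. Every cut of a cycle has at least two edges, so the exponent is 2, at power $M+1$. Under forwarding each unit of power serves only one measurement, so exponent 2 needs power $2M$.

For the second bound, take one relay, with $g_i=h_i^1=1$ and $\tilde g_1=1/\eta$. The XOR with $u_1=u_2=1$ and $\tilde u_1=\eta$ has exponent 2 and power $2+\eta$. If the relay forwards sensor 1, say, then exponent 2 needs $2u_1\geq2$ and $u_2\geq2$, hence power 3. Let $\eta\rightarrow0$.

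For the third bound, take a 3-edge-connected cubic graph on $\{0,1,\dots,M\}$, such as a prism, with the gateway as vertex 0. Let $\eta\leq2/3$. The three neighbours of 0 have $g_i=1$, and the other sensors have $g_i=\eta$. Each edge between two sensors is a relay that hears both with gain 1 and has $\tilde g_l=1/\eta$. With $u_i=1$, $\tilde u_l=\eta$ and XORs at all relays, the exponent is at least 3 and the power is $M+L\eta$.

In a forwarding scheme, let $n_j$ be the number of edges of the graph whose packets carry measurement $j$. Then $\sum_jn_j\leq3(M+1)/2$. Exponent 3 requires
$$u_j\geq\frac{3}{n_j+\eta}\geq\frac{9-3n_j}{2}-3\eta,$$
where the second inequality holds for every integer $n_j\geq0$. The power is thus at least $9(M-1)/4-3\eta M$. Let $\eta\rightarrow0$ and then $M\rightarrow\infty$.
\end{proof}

Under both assumptions, the constants of Theorems \ref{two_thm} and \ref{special_thm} are therefore exact, and losses on the first hop strictly increase the worst case gain.

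\begin{remark}
The upper bounds depend on reallocating power. Let $M-1$ relays hear and XOR consecutive sensors, with SNR $M$ on all links to and from relays, and SNR 1 on all direct links. The exponent is $M$. Forwarding leaves some sensor without a relay. If all powers must be multiplied by one common factor, that factor has to be at least $M$ to reach the same exponent.
\end{remark}

\subsection{Combining three measurements}
When three measurements can be combined, well placed relays can supply the parity checks of an error correcting code. Its classical coding gain, rate times distance, then becomes a power gain for the filter.

\begin{theorem}
\label{triple_thm}
Suppose Assumption \ref{A2} holds. There is an absolute constant $\kappa>0$ such that $\Gamma_3(M)\geq\kappa M$ and $\Gamma_3^\circ(M)\geq\kappa M$ for all sufficiently large $M$. This holds even for scalar plants and for networks with $|\I_l|=3$ for all $l$.
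\end{theorem}
\begin{proof}
Consider $L<M$ parity checks, each on three of $M$ binary variables, such that every nonzero solution has at least $\Delta$ ones. Let relay $l$ hear and XOR the three sensors of check $l$. Let the direct gains be 1, and let all other gains be $1/\eta$, where $\eta\leq1/\Delta$. Take $u_i=1/\Delta$ and $\tilde u_l=\eta$. A nonzero binary $v$ either violates a check or has at least $\Delta$ ones, so the exponent is at least 1. The power is $M/\Delta+L\eta$.

Under forwarding, at least $M-L$ sensors have no relay, and each of them needs power 1 for exponent 1. Letting $\eta\rightarrow0$, both power gains are at least
\begin{equation}
\label{rate_distance}
(M-L)\Delta/M.
\end{equation}

By \cite[Ch. 2]{Gallager}, there is $\kappa_0>0$ with the following property. For all large multiples $N$ of 6, there are $N/2$ checks, each on six of $N$ binary variables, whose nonzero solutions have at least $\kappa_0N$ ones. Replace each check $t_1+\dots+t_6=0$ by the four checks
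$$q_1=t_1+t_2,\ \ q_2=t_3+t_4,\ \ q_3=t_5+t_6,\ \ q_1+q_2+q_3=0,$$
with three new variables. This gives $M=5N/2$ and $L=2N$. The old variables determine the new ones, so we may take $\Delta=\kappa_0N$, and (\ref{rate_distance}) equals $\kappa_0N/5$. For other values of $M$, add at most 14 sensors with direct gain $1/\eta$ and power $\eta$.
\end{proof}

\begin{example}
Index 15 sensors by the nonzero vectors $a\in\mathbb{F}_2^4$. For each of the 11 vectors $a$ that are not unit vectors, write $a=a'+a''$ with $a'$ and $a''$ of smaller Hamming weight, and impose a check on $a,a',a''$. The solutions form the simplex code, with $\Delta=8$. Then (\ref{rate_distance}) equals $32/15$, which already exceeds the limit of Theorem \ref{two_thm}.
\end{example}

By Theorem \ref{M_thm}, the linear growth in Theorem \ref{triple_thm} has the largest possible order in the error free case, when Assumption \ref{A1} also holds. Allowing relays to combine all $M$ measurements then changes the worst case gain only by a constant factor.

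\section{Conclusion}
This note has compared network coding with forwarding for Kalman filtering under a sum power constraint. Under Assumption \ref{A1}, forwarding with power control matches any linear scheme that combines pairs of measurements, using a bounded multiple of the power. Under Assumption \ref{A2}, no such bound exists for triples. With both assumptions, the constant for pairs is exactly 2 for error free sensor-to-relay links, and exactly 3/2 for XOR coding with two sensors. For general lossy networks it has only been placed between 9/4 and 8. Finding its value, and finding lower bounds for errors averaged over a given fading distribution, are left for future work.

\end{document}
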